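\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fE}{\mathbf{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

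\title{Procrustes Matching Is Equivalent to Graph Matching\\ from Linear Dimension On}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Procrustes matching one observes two $\rho$-correlated sets of $n$ Gaussian vectors in $\R^d$ that differ by an unknown permutation and rotation. Their Gram matrices resemble two Wigner matrices with correlation $\rho^2$, the standard model of graph matching, but the resemblance holds in total variation only when $d\gg n^3$.

We prove that the two problems are computationally equivalent as soon as $d=\Omega(n)$. We give polynomial-time reductions in both directions that preserve the hidden permutation and lose a constant factor in the correlation. The factor is $1-o(1)$ when $d\gg n$, so algorithms, hardness results and sharp thresholds all pass between the models. The reductions process the two datasets separately, and linear dimension is necessary for such reductions.

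The same construction applies to arbitrary covariance matrices. Once the number of samples exceeds a constant multiple of the number of variables, samples from $N(0,\Sigma)$ can be efficiently converted into $\Sigma$ plus Wigner noise, and conversely.
\end{abstract}

\section{Introduction}

The task of matching two datasets that describe the same objects is usually studied in one of two Gaussian models. In graph matching, the data are pairwise similarities with independent noise. In Procrustes matching, they are feature vectors written in unrelated coordinates, as happens with separately trained embeddings. Results for the second model have had to be proved afresh, often with considerable effort. This paper asks when the two models pose the same problem.

In \emph{Procrustes matching} we observe $X,Y\in\R^{n\times d}$ with
\begin{equation}\label{eq:P}
Y=\rho\,\Pi XQ+\sqrt{1-\rho^2}\,Z .
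\end{equation}
Here $X,Z$ have independent $N(0,1)$ entries, $\Pi$ is a uniform permutation matrix, and $Q$ is Haar distributed on $O(d)$. In \emph{Gaussian graph matching} we observe symmetric $n\times n$ matrices $A,B$ with
\begin{equation}\label{eq:W}
B=r\,\Pi A\Pi^\top+\sqrt{1-r^2}\,G .
\end{equation}
Here $A,G$ are independent GOE matrices, with variance $1/n$ off the diagonal and $2/n$ on it. The goal in both cases is to find $\Pi$.

Model \eqref{eq:W} is well understood. Exact recovery becomes possible at $nr^2=4\log n$ \cite{Gan,WXY}, and it takes polynomial time for every constant $r>0$ \cite{DL}. For \eqref{eq:P}, the early guarantees required $\rho\to1$ \cite{WWXY,EGMM}. Niu, Schramm and Xu \cite{NSX} gave the first efficient algorithm at constant correlation. It counts trees, and it succeeds for $d\ge\mathrm{polylog}(n)$ when $\rho^4$ exceeds Otter's constant. Huang, Jiao, Li and Li \cite{HJLL} then reached every constant correlation in the related model of spherical geometric graphs. Wang and Hu \cite{WH} found the threshold for almost exact recovery at $d\asymp\sqrt{n\log n}$. Low-degree lower bounds at vanishing correlation appear in \cite{Li,HJLL,WH}.

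Niu, Schramm and Xu explain their threshold by an analogy between the Wishart pair $(XX^\top,YY^\top)$ and the Wigner pair \eqref{eq:W} with $r=\rho^2$. They point out that Wishart and Wigner matrices are close in total variation only for $d\gg n^3$ \cite{JL,BDER}. We show that, for the purposes of computation and inference, the analogy is a theorem down to linear dimension.

\begin{theorem}[Informal]
If $d=\Omega(n)$, then \eqref{eq:P} and \eqref{eq:W} reduce to each other in polynomial time, with the same $\Pi$ and with $r\asymp\rho^2$. If $d\gg n$, the ratio $r/\rho^2$ can be taken arbitrarily close to one.
\end{theorem}

The theorem holds at every correlation, constant or vanishing. It includes dimensions $d<n$, where the Gram matrices are singular. It also identifies the statistical--computational gap of Procrustes matching, left open in \cite{NSX}, with that of graph matching throughout $d=\Omega(n)$. For $d\ll n$ our reductions lose a factor of order $d/n$ in $\rho$, so they do not replace the algorithm of \cite{NSX} there. Table~\ref{tab} gives the comparison.

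\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Dimension & Fraction of $\rho$ retained\\
\midrule
\cite{JL,BDER} & $d\gg n^3$ & $1$\\
This work & $d\gg n$ & $1-o(1)$\\
This work & $d\ge\log^7 n$ & $c\min\{1,d/n\}$\\
Any separate maps from \eqref{eq:P} to \eqref{eq:W} (fixed $\rho<1$) & $d\ll n$ & $o(1)$\\
\bottomrule
\end{tabular}
\caption{Reductions between Procrustes matching and Gaussian graph matching.}
\label{tab}
\end{table}

The closest earlier reductions concern sparse PCA. Brennan and Bresler \cite{BB19,BB20} reduced planted clique and its variants to spiked covariance models. Bresler and Harbuzova \cite{BH} reduced the sparse spiked covariance model to the sparse spiked Wigner model. Those reductions are built for a sparse rank-one signal. In a matching problem, the signal seen by one dataset is the whole of the other dataset, so a reduction has to handle signals of high rank and no special structure. As a by-product, ours converts between covariance and Wigner models for all signals at once (Theorem~\ref{thm:cov}).

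\subsection{Key Challenges and New Ideas}

When $d\asymp n$, Wishart and Wigner matrices already have different limiting spectra. The eigenvalues of each matrix are easy to correct. The joint law of two correlated Wishart matrices, however, also involves interactions such as $\Tr(ABAB)$, with $A$ and $B$ correctly aligned. A reduction cannot evaluate these terms, since it does not know $\Pi$. It has to create or cancel them while looking at one matrix at a time.

Our first step is to solve this problem exactly with \emph{signed} transition kernels, whose Laplace transforms are explicit. Signed kernels were used for reductions by Lou, Bresler and Pananjady \cite{LBP}, who approximate them by rejection sampling. Our kernels live in dimension of order $n^2$, and their log-densities differ from Gaussian ones by terms of order $n^2$, so a different sampler is needed.

The second step is to expand the \emph{logarithm} of the signed kernel in a small parameter and truncate after $O(\log n)$ terms. The result is positive by construction. We show that its $k$th term has gradient at most $C^k$ in the matrix operator norm, uniformly in $n$. The truncated kernel is therefore log-concave and can be sampled.

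The main estimate says that this gradient bound survives Gaussian integration, even against a Gaussian of negative variance, and that the truncated series approximates the true integral when the integrand is positive. Identities between formal series then become bounds in total variation. The proof iterates integration by parts, following the Schwinger--Dyson method for matrix models \cite{GM}. We use a norm in which the iteration loses no derivatives, and this is why no logarithmic factors appear in the dimension. For $d=O(n)$ we need a similar expansion over $O(d)$. There we use loop equations in the manner of \cite{CGM,Cha}.

\subsection{Notation and Organization}

We write $\Sy_m$ for the real symmetric $m\times m$ matrices, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\ii=\sqrt{-1}$. Throughout, $n$ is sufficiently large and $K=\lceil30\log_2n\rceil$. For two laws, $\approx$ means total variation distance $O(n^{-20})$. Algorithms are randomized and use real arithmetic. Polynomial time means polynomial in $n$ and $d$; we do not optimize the exponent.

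Section~\ref{sec:main} states the results. Section~\ref{sec:sim} gives a general simulation guarantee. Sections~\ref{sec:high} and~\ref{sec:low} apply it for $d\ge Cn$ and $d\le Cn$. Sections~\ref{sec:gauss} and~\ref{sec:haar} prove the two integral estimates on which it rests. Section~\ref{sec:limit} proves that linear dimension is necessary.

\section{Main Results}\label{sec:main}

\subsection{Reductions between the Matching Models}

We allow any $\Gamma\in\R^{n\times n}$ with $\|\Gamma\|_\op\le1$ in place of $\rho\Pi$. Let $\sP_d(\Gamma)$ be the law of $(X,Y)$ with
\[
Y=\Gamma XQ+(I-\Gamma\Gamma^\top)^{1/2}Z .
\]
Let $\sW(\Gamma)$ be the law of jointly Gaussian GOE matrices $(A,B)$ with $\E[B\mid A]=\Gamma A\Gamma^\top$. The choice $\Gamma=\rho\Pi$ gives \eqref{eq:P} and \eqref{eq:W} with $r=\rho^2$. Other choices describe partial overlap, or noise levels that vary between points.

\begin{theorem}\label{thm:main}
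There are an absolute constant $c>0$ and, for each $\epsilon\in(0,1)$, a constant $C_\epsilon$ with the following property. Suppose that either
\[
\text{\rm(i)}\quad d\ge C_\epsilon n\ \text{ and }\ \kappa=1-\epsilon,\qquad\text{or}\qquad
\text{\rm(ii)}\quad d\ge\log^7n\ \text{ and }\ \kappa=c\min\{1,d/n\}.
\]
Then there are polynomial-time maps $\Phi_1,\Phi_2:\R^{n\times d}\to\Sy_n$ and $\Psi_1,\Psi_2:\Sy_n\to\R^{n\times d}$, with independent randomness, such that for every $\Gamma$ with $\|\Gamma\|_\op\le1$,
\begin{align*}
(X,Y)\sim\sP_d(\Gamma)&\quad\Longrightarrow\quad \mathrm{TV}\big((\Phi_1(X),\Phi_2(Y)),\ \sW(\kappa\Gamma)\big)\le n^{-10},\\
(A,B)\sim\sW(\Gamma)&\quad\Longrightarrow\quad \mathrm{TV}\big((\Psi_1(A),\Psi_2(B)),\ \sP_d(\kappa\Gamma)\big)\le n^{-10}.
\end{align*}
\end{theorem}

The maps do not depend on $\Gamma$, and $\Gamma=0$ is allowed. They therefore apply to detection and to every notion of recovery. An algorithm for \eqref{eq:W} at $r=\kappa^2\rho^2$ solves \eqref{eq:P} at $\rho$, and an algorithm for \eqref{eq:P} at $\rho^2=\kappa^2r$ solves \eqref{eq:W} at $r$. The running time grows by an additive polynomial, and the success probability changes by at most $n^{-10}$.

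\begin{proposition}\label{prop:limit}
Fix $\rho,\kappa\in(0,1)$. Suppose that maps $\Phi_1,\Phi_2$ with independent randomness, efficient or not, send $\sP_d(\rho I)$ to within total variation $o(1)$ of $\sW(\kappa\rho I)$. Then $d=\Omega(n)$.
\end{proposition}

\subsection{Reductions for Arbitrary Covariance Matrices}

In the next theorem, $n$ is the number of variables and $d$ is the number of samples.

\begin{theorem}\label{thm:cov}
Fix $\epsilon\in(0,1)$, let $d\ge C_\epsilon n$ for a large constant $C_\epsilon$, and let $G$ be GOE. There are polynomial-time maps, not depending on $\Sigma$, that do the following up to total variation $n^{-10}$.
\begin{enumerate}
\item[(a)] For every $0\prec\Sigma\preceq I$, turn $d$ independent samples of $N(0,\Sigma)$ into $\Sigma+(1+\epsilon)\sqrt{n/d}\,G$.
\item[(b)] For every $\Sigma\succeq I$, turn $\Sigma+(1-\epsilon)\sqrt{n/d}\,G$ into $d$ independent samples of $N(0,\Sigma)$.
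\end{enumerate}
\end{theorem}

Thus, for $d\ge Cn$, every inference problem about a well-conditioned covariance matrix is equivalent to its Wigner version, up to a constant factor in the noise. For example, take $\Sigma=I+\vartheta vv^\top$ with $v$ a unit vector and $|\vartheta|\le1/2$, and rescale. The spiked covariance model is then equivalent to the spiked Wigner model of strength $\asymp|\vartheta|\sqrt{d/n}$, for every prior on $v$. Since $G$ and $-G$ have the same law, positive and negative spikes are equivalent as well.

\subsection{Information-Theoretic Thresholds and Computational Gaps}

We use two facts about \eqref{eq:W}. Exact recovery succeeds with probability $1-o(1)$ in polynomial time for every fixed $r>0$ \cite{DL}. Without a time bound, it succeeds if $nr^2\ge(4+\epsilon)\log n$ \cite{Gan,WXY}. Ding and Li \cite{DL} expect polynomial time to fail as the correlation vanishes. By the \emph{graph matching conjecture} we mean that no polynomial-time algorithm achieves exact recovery in \eqref{eq:W} along any sequence $r\to0$.

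\begin{corollary}
The following hold for exact recovery with probability $1-o(1)$ in \eqref{eq:P}, for each fixed $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $d\gg n$, it is possible when $n\rho^4\ge(4+\epsilon)\log n$ and impossible when $n\rho^4\le(4-\epsilon)\log n$.
\item[(b)] If $d=\Omega(n)$, it is possible in polynomial time for every fixed $\rho>0$.
\item[(c)] Assume the graph matching conjecture, and let $\log^7n\le d\le n^{O(1)}$. Then it is impossible in polynomial time when $\rho=o(\min\{1,d/n\})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (b) and the positive half of (a) follow by applying $\Phi_1,\Phi_2$. Part (c) follows by applying $\Psi_1,\Psi_2$. So does the negative half of (a), with $\kappa$ close to one, once we know the converse for \eqref{eq:W}. In that model $I(\Pi;A,B)\le\frac{n(n+1)}4\log\frac1{1-r^2}$. By Fano's inequality, the success probability stays away from one if $nr^2\le(4-\epsilon/2)\log n$.
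\end{proof}

Exact recovery is possible when $\rho^2\gtrsim\max\{\log n/d,\sqrt{\log n/n}\}$ \cite{NSX}, and that paper asks whether the second term is necessary. Part (a) answers this for $d\gg n$, with the sharp constant. The same constant appears for almost exact recovery at the upper end of the window studied in \cite{WH}. Under the conjecture, (b) and (c) locate the computational threshold for $d=\Omega(n)$, and (c) gives a statistical--computational gap whenever $d\ge n^{3/4+\epsilon}$.

\section{Simulation Guarantees}\label{sec:sim}

\subsection{Tame Series}

A \emph{matrix space} $E$ is a product of a bounded number of factors of two kinds:
\begin{itemize}
\item $\Sy_m$ with $m\le2n$, where $\ip xy=\frac n2\Tr(xy)$ and $\|x\|=\|x\|_\op$;
\item $\R^{n\times d}$ with $d=O(n)$, where $\ip xy=\Tr(x^\top y)$ and $\|x\|=\|x\|_\op/\sqrt n$.
\end{itemize}
On a product we add the inner products and take the maximum of the norms. We extend $\ip\cdot\cdot$ bilinearly to complex matrices, write $|x|^2=\ip xx$, and take gradients and adjoints with respect to it. Note that $|\ip xy|\le Cn^2\|x\|\|y\|$. A linear map $L$ is \emph{bounded} if both $L$ and $L^*$ have norm $O(1)$ with respect to $\|\cdot\|$.

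Let $\gamma$ be the standard Gaussian measure on $E$; on $\Sy_n$ this is the GOE. Under $\E$, the letters $g,h$ denote independent samples of $\gamma$. Standard bounds \cite{Ver} give a constant $R_0$ with
\begin{equation}\label{eq:norm}
\mathbb P(\|g\|>R_0)\le e^{-n},\qquad \E\|g\|^p\le R_0^p\quad(1\le p\le n).
\end{equation}
If $f$ is a polynomial times the exponential of a linear form, then for complex $\theta$ and $x$,
\begin{equation}\label{eq:gauss}
\E\big[e^{\ip\theta g}f(g)\big]=e^{|\theta|^2/2}\,\E f(g+\theta),\qquad \E f(x+g+\ii h)=f(x).
\end{equation}

We work with power series in a formal variable $z$, \emph{always modulo $z^{K+1}$}. Expectations of series are taken coefficient by coefficient.

\begin{definition}[Tame series]
A series $H=\sum_{k=1}^Kz^kH_k$ on $E$ is \emph{tame} if, for some constant $C$, each $H_k$ is a polynomial of degree at most $Ck$ and $\|\nabla H_k(x)\|\le C^k$ for all complex $x$ with $\|x\|\le1$. It is \emph{real} if each $H_k$ is real on real arguments. We write $H^\delta=\sum_{k\le K}\delta^kH_k$.
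\end{definition}

We use three elementary facts.
\begin{enumerate}
\item[(T1)] By the maximum principle, $\|\nabla H_k\|\le(CR^C)^k$ on the complex ball of radius $R\ge1$. Hence tameness is preserved by sums, and by substitutions $x\mapsto b+Lx$ with $L$ bounded and $\|b\|=O(1)$. These may be complex.
\item[(T2)] Suppose that $H_k/n$ is a combination of traces of words of length at most $Ck$, with coefficients of total modulus at most $C^k$. The letters are the symmetric variables, the rectangular variables and their transposes divided by $\sqrt n$, and fixed matrices of operator norm $O(1)$. Then $H$ is tame, as one sees by differentiating each letter.
\item[(T3)] Let $H(z,x)$ be holomorphic for $|z|\le1/C$ and $\|x\|\le R$, where $R\ge1$. Suppose that $H(0,\cdot)=0$, that $\|\nabla_xH\|\le C$, and that the $k$th Taylor coefficient in $z$ is a polynomial of degree at most $Ck$. By Cauchy's estimate, the Taylor series is tame. Moreover, for $\delta\le1/(2C)$, the difference $H(\delta,\cdot)-H^\delta$ is constant on the ball up to $O(n^22^{-K})$.
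\end{enumerate}

The following is our main estimate. It is proved in Section~\ref{sec:gauss}. Here and below, ``$\delta$ small'' means $0<\delta\le\delta_0$, where $\delta_0$ depends only on the constants in the hypotheses.

\begin{lemma}\label{lem:marg}
Let $H$ be tame on $E\times E'$, and define the series $\bar H(x)=\log\E_he^{H(x,h)}$.
\begin{enumerate}
\item[(a)] The series $\bar H$ is tame.
\end{enumerate}
Suppose also that $H$ is real, that $R\ge R_0+1$ and $R'$ are constants, and that $\delta$ is small. For real $x$ with $\|x\|\le R'$, consider the probability measure $Z(x)^{-1}e^{H^\delta(x,h)}\mathbf 1\{\|h\|\le R\}\gamma(dh)$.
\begin{enumerate}
\item[(b)] This measure is log-concave, and it gives mass at most $2e^{-n}$ to $\{\|h\|>R_0+1\}$.
\item[(c)] The difference $\log Z(x)-\bar H^\delta(x)$ is constant in $x$ up to $O(n^{-20})$.
\end{enumerate}
\end{lemma}

\subsection{From Formal Identities to Total Variation}

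For a real tame series $V$, let $\mu_V$ be the probability measure proportional to $e^{V^\delta}\gamma$ on the ball $\|w\|\le R_0+1$. By Lemma~\ref{lem:marg}(b), enlarging the radius to any constant changes $\mu_V$ by $O(e^{-n})$ when $\delta$ is small.

\begin{definition}[Model]
A \emph{model} is a triple $(V,L,b)$, where $V$ is a real tame series, $L$ is a real bounded map, and $b$ is real with $\|b\|=O(1)$. Its \emph{law} is the law of $x=b+Lw$ for $w\sim\mu_V$. Its \emph{formal expectation} is
\[
\fE f=\E\big[f(b+Lg)e^{V(g)}\big]\big/\E e^{V(g)},
\]
and its \emph{transform} is $\theta\mapsto\fE e^{\ip\theta x}$. It is \emph{nondegenerate} if $LL^*$ has a bounded inverse.
\end{definition}

\begin{lemma}\label{lem:rigid}
Two nondegenerate models with the same transform have laws within total variation $O(n^{-20})$ of each other when $\delta$ is small.
\end{lemma}

\begin{proof}
The constant term of the transform determines $b$ and $\Lambda=LL^*$, so we may assume $b=0$. Put $L^+=L^*\Lambda^{-1}$, and let $P=I-L^+L$ be the orthogonal projection onto $\ker L$. Both maps are bounded. If $w,w'$ are independent standard Gaussians, then
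\[
x=Lw\sim N(0,\Lambda)\qquad\text{and}\qquad h=Pw+(I-P)w'\sim\gamma
\]
are independent, and $w=L^+x+Ph$. The series $H(x,h)=V(L^+x+Ph)$ is tame.

Choose a constant $R$, common to both models, so that $\Omega=\{\|x\|,\|h\|\le R\}$ contains the event $\{\|w\|,\|w'\|\le R_0+1\}$. On $\Omega$ we have $\|w\|\le R''$ for some constant $R''$. Take $\mu_V$ with radius $R''$, and condition $\mu_V\otimes\gamma$ on $\Omega$. This costs $O(e^{-n})$. The density of $x$ relative to $N(0,\Lambda)$ is now proportional to $Z(x)\mathbf 1\{\|x\|\le R\}$. By Lemma~\ref{lem:marg}(c), it is proportional to $e^{\bar H^\delta(x)}\mathbf 1\{\|x\|\le R\}$ up to a factor $1+O(n^{-20})$.

On the other hand, the transform equals $\E_{x\sim N(0,\Lambda)}[e^{\ip\theta x}e^{\bar H(x)}]/\E e^{V}$. By uniqueness of Laplace transforms, it determines each $\bar H_k$ up to an additive constant. The approximate density is therefore the same for both models.
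\end{proof}

We specify a signed kernel through its Laplace transform.

\begin{definition}[Symbol]
A \emph{symbol} is an expression
\[
\cS(a,\theta)=\exp\Big(\lambda\ip a\theta+\tfrac{\sigma^2}2|\theta|^2+F(a,\theta)\Big),
\]
where $\lambda\in\R$ and $\sigma>0$ are constants, $F$ is real and tame, and $F(a,0)=0$. If $a$ and $\theta$ lie in different spaces, we require $\lambda=0$.
\end{definition}

\begin{algorithm}[Sampling from a symbol]\label{alg}
The input is a matrix $a$. If $\|a\|$ exceeds a large fixed constant, output $0$. Otherwise:
\begin{enumerate}
\item Compute the series $H(a,g)=\log\E_h\exp F\big(a,(g+\ii h)/\sigma\big)$.
\item Sample $g$ from the measure proportional to $e^{H^\delta(a,g)}\mathbf 1\{\|g\|\le R_0+1\}\gamma(dg)$.
\item Output $\lambda a+\sigma g$.
\end{enumerate}
\end{algorithm}

The series $H$ is tame by Lemma~\ref{lem:marg}(a), and it is real by the symmetry $h\mapsto-h$. By \eqref{eq:gauss},
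\begin{equation}\label{eq:symbol}
\E_g\big[e^{\ip\theta{\lambda a+\sigma g}}e^{H(a,g)}\big]=\cS(a,\theta).
\end{equation}

\begin{proposition}\label{prop:sim}
Let $p\in\{1,2\}$. Let $(a_j)_{j\le p}$ have the law of a model with formal expectation $\fE$, and let $\cS_1,\dots,\cS_p$ be symbols. Suppose that $\fE\prod_j\cS_j(a_j,\theta_j)$ is the transform of a nondegenerate target model. Run Algorithm~\ref{alg} with symbol $\cS_j$ on $a_j$, independently for each $j$. If $\delta$ is small, the joint law of the outputs is within total variation $O(n^{-20})$ of the law of the target.
\end{proposition}

\begin{proof}
Let the input model be $(V,L,b)$, and write $a_j=a_j(w)$. Setting $\theta=0$ in \eqref{eq:symbol} gives $\log\E_ge^{H_j(a,g)}=0$, where $H_j$ denotes the series computed from $\cS_j$. By Lemma~\ref{lem:marg}(c), the normalizing constant in step~2 is independent of $a_j$ up to a factor $1+O(n^{-20})$. Therefore
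\[
(w,g_1,\dots,g_p)\approx\mu_{V'},\qquad V'=V(w)+\sum_jH_j(a_j(w),g_j).
\]
The series $V'$ is real and tame, and the outputs are a bounded affine function of these variables. They thus follow a model, up to the stated error. By \eqref{eq:symbol} its transform is $\fE\prod_j\cS_j(a_j,\theta_j)$. In particular it has the same $LL^*$ as the target, so it is nondegenerate and Lemma~\ref{lem:rigid} applies.
\end{proof}

\subsection{Polynomial-Time Implementation}\label{sec:time}

Call a product of traces of words in the matrix variables a \emph{trace monomial}. With boundedly many variables, there are $2^{O(K)}=n^{O(1)}$ trace monomials of degree $O(K)$. Every series that we need in step~1 is obtained from explicit combinations of trace monomials by boundedly many sums, products, exponentials, logarithms, linear substitutions and Gaussian averages.

We store a series as its list of coefficients. The algebraic operations take polynomial time on such lists. For a Gaussian average, integrate by parts in one occurrence of $h$. This replaces a trace monomial by $O(K)$ trace monomials with two fewer occurrences of $h$. All the averages can therefore be tabulated in polynomial time.

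In step~2 the density is log-concave by Lemma~\ref{lem:marg}(b), and it can be evaluated in polynomial time up to normalization. Its support lies between Euclidean balls of radii $1$ and $O(n)$, and its logarithm varies by $O(n^2)$ there. Such a density can be sampled to total variation $n^{-20}$ in polynomial time \cite{LV}.

\section{Reductions via Gram Matrices}\label{sec:high}

This section proves Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:cov}. Fix $\kappa\in(0,1)$ and put $\delta=\sqrt{n/d}$. Thus $\delta$ is small when $d/n$ exceeds a large constant. Inside formal series, $d$ stands for $n/z^2$. Define
\[
\hat\theta=\theta(I-z\theta)^{-1},\qquad \check\theta=\theta(I+z\theta)^{-1}.
\]
These two substitutions are inverse to each other.

We replace each dataset $X$ by $W=(XX^\top/d-I)/\delta$. All our laws are invariant under separate right rotations of the datasets. We can therefore return to a dataset by forming $\sqrt d\,(I+\delta W)^{1/2}O$, where $O$ is a uniform $n\times d$ matrix with orthonormal rows.

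\subsection{The Models and Their Transforms}

Let $m\in\{n,2n\}$, and let $X$ be a standard Gaussian $m\times d$ matrix. The Wishart density \cite{Mui} of $W$ is proportional to $\det(I+\delta W)^{(d-m-1)/2}e^{-d\delta\Tr W/2}$. Relative to $\gamma$, its logarithm on $\|W\|<1/\delta$ is the value at $z=\delta$ of
\[
V_m(W)=\mathrm{const}+\sum_{k\ge1}(-1)^{k+1}z^k\Big(\frac n2\,\frac{\Tr W^{k+2}}{k+2}-\frac{m+1}2\,\frac{\Tr W^k}k\Big).
\]
As a formal series $V_m$ is tame, and we choose its constant so that $\E e^{V_m}=1$. With probability $1-2e^{-n}$, the norm $\|W\|$ is at most a constant \cite{Ver}. Hence $W\approx\mu_{V_m}$ by (T3).

\paragraph{Pairs.} Put $L_1=[\,I\ \ 0\,]$ and $L_2=[\,\Gamma\ \ (I-\Gamma\Gamma^\top)^{1/2}\,]$. Define $L_\Gamma w=(L_1wL_1^\top,L_2wL_2^\top)$ for $w\in\Sy_{2n}$. Up to $\approx$, the pair $\sW(\Gamma)$ follows the model $(0,L_\Gamma,0)$, and the Gram pair $(W,W')$ of $\sP_d(\Gamma)$ follows $(V_{2n},L_\Gamma,0)$. We have
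\[
L_\Gamma L_\Gamma^*(a,b)=(a+\Gamma^\top b\Gamma,\ b+\Gamma a\Gamma^\top).
\]
By the Neumann series, both models are nondegenerate once $\Gamma$ is replaced by $\kappa\Gamma$.

\paragraph{A single covariance.} Suppose that the columns of $X$ have covariance $I+zM$, where $\|M\|=O(1)$. Since $(I+zM)^{-1}=I-z\check M$, the density of $W$ is tilted by $e^{\ip{\check M}W}$. Up to $\approx$, it follows the nondegenerate model
\[
\big(V_n(M+\cdot)+\ip{\check M-M}{\cdot},\ \id,\ M\big).
\]
Write $\fE_M$ for the formal expectation of this model.

\paragraph{Transforms.} Define
\[
\psi(\theta)=e^{-\frac n{2z}\Tr\theta}\det(I-z\theta)^{-d/2},\quad
\omega(M,\theta)=\psi(\theta)\det(I-z^2M\hat\theta)^{-d/2},\quad
\nu(M,\theta)=\psi(\theta)e^{\ip M{\hat\theta}}.
\]
Expanding the logarithms and using (T2), we can write
\[
\omega=\exp\big(\ip M\theta+\tfrac12|\theta|^2+F_\omega\big),\qquad \nu=\exp\big(\ip M\theta+\tfrac12|\theta|^2+F_\nu\big),
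\]
where $F_\omega,F_\nu$ are real, tame, and zero at $\theta=0$. We claim that
\begin{equation}\label{eq:tr}
\fE_Me^{\ip\theta W}=\omega(M,\theta),\qquad
\fE\,e^{\ip\theta W+\ip{\theta'}{W'}}=\psi(\theta')\,\omega(\Gamma^\top\hat\theta'\Gamma,\theta),
\end{equation}
where the second expectation is that of the Gram pair.

For the true Wishart laws, with $z=\delta$, these identities follow from the formula $\E e^{zx^\top\theta x/2}=\det(I-z\theta\Sigma)^{-1/2}$ for $x\sim N(0,\Sigma)$, together with a Schur complement. To pass to formal series, fix $n$ and let $d\to\infty$. The exponential moments of $W$ stay bounded, so the region $\|W\|>\log(1/\delta)$ contributes less than any power of $\delta$. On its complement we may Taylor expand the density. The formal transform is thus the asymptotic expansion of the true one, which proves \eqref{eq:tr}.

\subsection{From Wigner to Wishart}

Take
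\[
\cS_1(a,\theta)=\E_h\,\omega\big(\kappa(a+\ii h),\theta\big),\qquad
\cS_2(b,\theta)=\psi(\theta)\exp\big(\kappa\ip b{\hat\theta}-\tfrac{\kappa^2}2|\hat\theta|^2\big).
\]
Both are symbols with $\lambda=\kappa$ and $\sigma^2=1-\kappa^2$. For $\cS_2$ this follows from (T2). For $\cS_1$, identity \eqref{eq:gauss} gives
\[
F(a,\theta)=\log\E_h\exp F_\omega\big(\kappa(a-\kappa\theta+\ii h),\theta\big),
\]
which is real, and is tame by Lemma~\ref{lem:marg}(a). Using \eqref{eq:gauss} again,
\begin{equation}\label{eq:one}
\E_g\,\cS_1(M+g,\theta)=\omega(\kappa M,\theta).
\end{equation}

Let $(A,B)\sim\sW(\Gamma)$. Weighting by $e^{\ip\xi B-|\xi|^2/2}$ turns $A$ into $\Gamma^\top\xi\Gamma+g$. Taking $\xi=\kappa\hat\theta'$ and applying \eqref{eq:one}, we get
\[
\E\big[\cS_1(A,\theta)\cS_2(B,\theta')\big]=\psi(\theta')\,\omega(\kappa^2\Gamma^\top\hat\theta'\Gamma,\theta).
\]
By \eqref{eq:tr}, this is the transform of the Gram pair of $\sP_d(\kappa\Gamma)$. Proposition~\ref{prop:sim} now provides $\Psi_1,\Psi_2$.

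\subsection{From Wishart to Wigner}

Define
\begin{align*}
\omega^\dagger(W,\xi)&=\exp\big(\ip W\xi-\tfrac12|\xi|^2-V_n(W)\big)\,\E_h\exp F_\nu(\xi,W-\xi+\ii h),\\
\nu^\dagger(W,\xi)&=e^{\ip{\check\xi}W}\big/\psi(\check\xi).
\end{align*}
By Lemma~\ref{lem:marg}(a) and (T2), both have the form $\exp(\ip W\xi-\frac12|\xi|^2+F)$ with $F$ real and tame. The series $\nu^\dagger(\cdot,M)$ is the likelihood ratio of $\fE_M$ to $\fE_0$.

Identity \eqref{eq:gauss} gives
\[
\fE_0\big[e^{\ip NW}\omega^\dagger(W,\xi)\big]=\nu(\xi,N).
\]
At $\xi=0$ the right side is $\psi(N)=\fE_0e^{\ip NW}$, so $\omega^\dagger(W,0)=1$. Substituting $N=\check M$ and dividing by $\psi(\check M)$ gives
\begin{equation}\label{eq:two}
\fE_M\,\omega^\dagger(W,\xi)=e^{\ip M\xi}.
\end{equation}

Next substitute $\theta'=\check\xi'$ in \eqref{eq:tr}. For $f(W)=e^{\ip\theta W}$ this yields
\[
\fE\big[f(W)\nu^\dagger(W',\xi')\big]=\fE_Mf(W),\qquad M=\Gamma^\top\xi'\Gamma .
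\]
Differentiation in $\theta$ extends the identity to polynomial multiples of such $f$, and hence to $f=\omega^\dagger(\cdot,\xi)$. Now take the symbols
\[
\cS_3(W,\theta)=e^{|\theta|^2/2}\omega^\dagger(W,\kappa\theta),\qquad
\cS_4(W,\theta)=e^{|\theta|^2/2}\nu^\dagger(W,\kappa\theta),
\]
again with $\lambda=\kappa$ and $\sigma^2=1-\kappa^2$. By \eqref{eq:two},
\[
\fE\big[\cS_3(W,\theta)\cS_4(W',\theta')\big]=\exp\big(\tfrac12|\theta|^2+\tfrac12|\theta'|^2+\kappa^2\ip\theta{\Gamma^\top\theta'\Gamma}\big).
\]
This is the transform of $\sW(\kappa\Gamma)$. Proposition~\ref{prop:sim} provides $\Phi_1,\Phi_2$, which completes the proof of Theorem~\ref{thm:main}(i).

\subsection{Proof of Theorem~\ref{thm:cov}}

Let $\eta=\epsilon/20$ and $\kappa=1-\eta$. Apply Proposition~\ref{prop:sim} with $p=1$ to \eqref{eq:two} and \eqref{eq:one}. For any constant $R$ and small $\delta$, this gives two maps that work for all $\|M\|\le R$:
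\begin{equation}\label{eq:local}
N(0,I+\delta M)^{\otimes d}\ \longrightarrow\ \kappa M+G,\qquad
M/\kappa+G\ \longrightarrow\ N(0,I+\delta M)^{\otimes d}.
\end{equation}
We reach this local setting by whitening with an independent pilot estimate $S$. The bounds on $S$ below are standard \cite{Ver} and fail with probability $O(e^{-n})$. We also use that Gaussian noise with known covariance operator at most $s^2\,\id$ can be completed to $sG$ by adding independent noise.

\paragraph{Part (a).} Let $S$ be the sample covariance of $\lceil\eta d\rceil$ samples. Let $d'$ samples remain, and put $\delta=\sqrt{n/d'}$. Then $S\preceq(1+\eta)I$, and $S^{-1/2}\Sigma S^{-1/2}=I+\delta M$ with $\|M\|\le C/\sqrt\eta$. Multiply the remaining samples by $S^{-1/2}$ and apply the first map in \eqref{eq:local}. From its output $T$, form
\[
S^{1/2}(I+\delta T/\kappa)S^{1/2}=\Sigma+(\delta/\kappa)\,S^{1/2}GS^{1/2}.
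\]
The noise covariance is at most $((1+\eta)\delta/\kappa)^2\le(1+\epsilon)^2n/d$, so we can complete it.

\paragraph{Part (b).} Let $\delta=\sqrt{n/d}$, $s=(1-\epsilon)\delta$, and $T=\Sigma+sG$. For a fresh GOE matrix $G'$, the matrices $S=T+sG'/\eta$ and $T'=T-\eta sG'$ are independent. We have $S\succeq(1-\eta)I$, and $S^{-1/2}\Sigma S^{-1/2}=I+\delta M$ with $\|M\|\le C/\eta$. Given $S$, the matrix $S^{-1/2}(T'-S)S^{-1/2}/(\kappa\delta)$ is Gaussian with mean $M/\kappa$ and covariance at most
\[
(1-\epsilon)^2(1+\eta^2)/(1-\eta)^4\le1 .
\]
Complete the noise, apply the second map in \eqref{eq:local}, and multiply the samples by $S^{1/2}$. \qed

\section{Reductions via Data Matrices}\label{sec:low}

This section proves Theorem~\ref{thm:main}(ii). Mixing the second output with independent Gaussian noise lowers $\kappa$, so part (i) covers $d\ge C_{1/2}n$. From now on, $\log^7n\le d\le C_{1/2}n$. We prove the statement with $\kappa=\delta d/n$ for every $\delta$ below an absolute constant, which suffices. Here $d$ is an ordinary integer, and inside formal series $\kappa$ stands for $zd/n$.

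The Gram matrices may now be singular, so we work with $X$ and $Y$ themselves. For a $d\times d$ matrix $J$, put
\[
\cI(J)=\E_Q\exp\big(d\Tr(J^\top Q)\big).
\]
By \cite[Theorem 7.4.1]{Mui}, $\cI(J)=\cB(J^\top J)=\cB(JJ^\top)$, where $\cB(P)={}_0F_1(d/2;d^2P/4)$. Write $\log\cB(P)=\sum_{k\ge1}\beta_k(P)$ with $\beta_k$ homogeneous of degree $k$. Each $\beta_k$ is a polynomial in $\Tr P,\dots,\Tr P^k$. For $k\le K$ it can be computed from the zonal expansion of ${}_0F_1$ by linear algebra over the partitions of $k$, hence in polynomial time. Let $\beta_k'$ be the gradient of $\beta_k$ for the pairing $\Tr(PP')$ on symmetric matrices.

\begin{lemma}\label{lem:haar}
There are absolute constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $\|\beta_k'(P)\|_\op\le dC^k$ for $k\le K$ and all complex symmetric $P$ with $\|P\|_\op\le1$.
\item[(b)] $\log\cI(J)=\sum_{k\le K}\beta_k(J^\top J)+O(n^{-20})$ for all real $J$ with $\|J\|_\op\le c$.
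\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:haar}. Part (a) implies that $\log\cB(zU^\top aU/n)$ is tame in $(a,U)\in\Sy_n\times\R^{n\times d}$. Indeed, its $k$th coefficient has gradients $2U\beta_k'U^\top/n^2$ in $a$ and $2aU\beta_k'/n$ in $U$.

\subsection{From Wigner to Procrustes}

We first check that the target is a model. Put $D_1=(I-\kappa^2\Gamma^\top\Gamma)^{-1}$ and $D_2=(I-\kappa^2\Gamma\Gamma^\top)^{-1}$. The log-density of $\sP_d(\kappa\Gamma)$ relative to $\gamma$ is, up to a constant,
\[
-\tfrac12\Tr X^\top(D_1-I)X-\tfrac12\Tr Y^\top(D_2-I)Y+\log\cI\big(zX^\top\Gamma^\top D_2Y/n\big).
\]
Both marginals are standard Gaussian, so we may restrict to a ball of constant radius. There, Lemma~\ref{lem:haar}(b) lets us replace $\log\cI$ by its first $K$ terms. By Lemma~\ref{lem:haar}(a), the resulting function satisfies (T3). Thus $\sP_d(\kappa\Gamma)$ follows a nondegenerate model $(V,\id,0)$ up to $\approx$.

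For fixed $n$ and $d$, we may differentiate in $z$ under the integral. The transform of this model is therefore the Taylor series of the true Laplace transform,
\begin{equation}\label{eq:target}
e^{|U|^2/2+|U'|^2/2}\ \cB\big(z^2U^\top\Gamma^\top U'U'^\top\Gamma U/n^2\big).
\end{equation}

Take
\begin{align*}
\cS_1(a,U)&=e^{|U|^2/2}\,\E_h\,\cB\big(zU^\top(a+\ii h)U/n\big),\\
\cS_2(b,U')&=\exp\big(\tfrac12|U'|^2+\ip b\xi-\tfrac12|\xi|^2\big),\qquad\text{where }\xi=zU'U'^\top/n .
\end{align*}
By Lemma~\ref{lem:marg}(a) and (T2), these are symbols with $\lambda=0$ and $\sigma=1$. Under $\sW(\Gamma)$, weighting by $e^{\ip B\xi-|\xi|^2/2}$ turns $A$ into $\Gamma^\top\xi\Gamma+g$. By \eqref{eq:gauss}, $\E[\cS_1(A,U)\cS_2(B,U')]$ equals \eqref{eq:target}. Proposition~\ref{prop:sim} provides $\Psi_1,\Psi_2$.

\subsection{From Procrustes to Wigner}

If the columns of $X$ are independent samples of $N(0,\Sigma)$, then
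\begin{equation}\label{eq:unbiased}
\E\,\cB(X^\top\Theta X)=\exp\big(\tfrac{d^2}2\Tr\Theta\Sigma\big)\qquad\text{in all degrees $k\le d$ in $\Theta\in\Sy_n$.}
\end{equation}
To see this, first take $\Theta=NN^\top$ with $N\in\R^{n\times d}$. The left side is then $\E\exp(d\Tr(X^\top NQ))$, and the Gaussian integral gives the right side. By polarization, a homogeneous polynomial of degree $k\le d$ on $\Sy_n$ is determined by its values on such $\Theta$.

Take
\begin{align*}
\cS_3(X,\theta)&=\exp\big(\tfrac12|\theta|^2-\tfrac{zd^2}{2n}\Tr\theta\big)\,\cB(zX^\top\theta X/n),\\
\cS_4(Y,\theta)&=e^{|\theta|^2/2}\det(I+z\theta)^{-d/2}\exp\big(\tfrac12\Tr Y^\top[I-(I+z\theta)^{-1}]Y\big).
\end{align*}
These are symbols with $\lambda=0$ and $\sigma=1$. The map built from $\cS_4$ depends on $Y$ only through $YY^\top$, so we may assume $Q=I$. The input is then a bounded linear image of a standard Gaussian.

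Apart from the factor $e^{|\theta'|^2/2}$, the symbol $\cS_4(Y,\theta')$ is the likelihood ratio that gives the columns of $Y$ covariance $I+z\theta'$. Under this weighting, the columns of $X$ have covariance $I+z\Gamma^\top\theta'\Gamma$. Since $K\le d$, identity \eqref{eq:unbiased} gives
\[
\E\big[\cS_3(X,\theta)\cS_4(Y,\theta')\big]=\exp\big(\tfrac12|\theta|^2+\tfrac12|\theta'|^2+\kappa^2\ip\theta{\Gamma^\top\theta'\Gamma}\big).
\]
This is the Laplace transform of $\sW(\kappa\Gamma)$. The log-density of that law relative to $\gamma$ is $-\frac12\ip x{((L_{\kappa\Gamma}L_{\kappa\Gamma}^*)^{-1}-\id)x}$ up to a constant, which satisfies (T3). It is therefore a nondegenerate model up to $\approx$, with the transform above. Proposition~\ref{prop:sim} provides $\Phi_1,\Phi_2$, and Theorem~\ref{thm:main}(ii) follows. \qed

\section{Gaussian Integral Calculation}\label{sec:gauss}

This section proves Lemma~\ref{lem:marg}.

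\subsection{A Norm without Derivative Loss}

Let $f$ be a polynomial on $E'$ with values in $\mathbb C$ or in a complexified matrix space. Let $\|D^jf(x)\|$ be the norm of its $j$th derivative as a multilinear map on complex directions. Define
\[
N_p(f)=\sum_{j\ge0}\frac1{j!}\big(\E\|D^jf(g)\|^p\big)^{1/p}.
\]
Suppose that $f$ has degree at most $m$ and is bounded by $1$ on the complex unit ball. Cauchy's estimate on a polydisc with radii $6/j$ gives $\|D^jf(x)\|\le(j/6)^j(\|x\|+6)^m$. Since $j^j\le e^jj!$, the bound \eqref{eq:norm} yields
\begin{equation}\label{eq:Nbound}
N_p(f)\le2(R_0+6)^m\qquad\text{if }pm\le n.
\end{equation}

Let $P_t$ be the Ornstein--Uhlenbeck semigroup, with generator $\mathcal L=\Delta-\ip x\nabla$. For scalar $f$, put $\cJ f=\int_0^\infty(P_tf-\E f)\,dt$. This is a polynomial with $-\mathcal L\cJ f=f-\E f$. For a polynomial vector field $b$, put $\cT_bf=D(\cJ f)[b]$.

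\begin{lemma}\label{lem:T}
We have $N_p(D\cJ f)\le N_p(f)$. If $1/q=1/s+1/p\le1$, then $N_q(\cT_bf)\le N_s(b)N_p(f)$.
\end{lemma}

\begin{proof}
We have $D^jP_tf=e^{-jt}P_tD^jf$, and $P_t$ contracts $L^p(\gamma)$ for functions with values in any normed space. Hence $\|D^j\cJ f\|_{L^p}\le\|D^jf\|_{L^p}/j$ for $j\ge1$. It follows that
\[
N_p(D\cJ f)=\sum_{l\ge0}\frac{\|D^{l+1}\cJ f\|_{L^p}}{l!}\le\sum_{l\ge0}\frac{\|D^{l+1}f\|_{L^p}}{(l+1)!}\le N_p(f).
\]
The Leibniz rule gives the pointwise bound
\[
\frac{\|D^j\cT_bf\|}{j!}\le\sum_{i+l=j}\frac{\|D^ib\|}{i!}\,\frac{\|D^{l+1}\cJ f\|}{l!}.
\]
Apply H\"older's inequality and sum over $j$.
\end{proof}

\subsection{The Formal Integral}

Fix a complex $x$ with $\|x\|\le\max\{1,R'\}$, and a linear functional $\ell$ of norm one. As functions of $h$, put
\[
f=\ell(\nabla_xH)=\sum_kz^kf_k,\qquad b=\nabla_hH=\sum_kz^kb_k.
\]
Let $p=4(K+1)$. By (T1) and \eqref{eq:Nbound}, there is a constant $C_1$ with $N_p(f_k),N_p(b_k)\le C_1^k$. Lemma~\ref{lem:T} then gives, for $j\le K$,
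\begin{equation}\label{eq:chain}
N_4\big(\cT_{b_{k_j}}\cdots\cT_{b_{k_1}}f_{k_0}\big)\le C_1^{k_0+\dots+k_j}.
\end{equation}

Write $\fE\varphi=\E_h[\varphi e^H]/\E_he^H$, so that $\ell(\nabla\bar H(x))=\fE f$. Gaussian integration by parts gives $\fE[\mathcal Lu+Du[b]]=0$ for every polynomial $u$. With $u=\cJ\varphi$, this reads $\fE\varphi=\E\varphi+\fE\cT_b\varphi$. Each application of $\cT_b$ raises the order in $z$, so
\begin{equation}\label{eq:series}
\ell(\nabla\bar H(x))=\sum_{j<K}\E\,\cT_b^jf .
\end{equation}
The coefficient of $z^k$ is a sum over the $2^{k-1}$ compositions $k=k_0+\dots+k_j$. By \eqref{eq:chain}, its modulus is at most $(2C_1)^k$. The bound $Ck$ on the degree is preserved by exponentials, expectations and logarithms. This proves part (a).

\subsection{The Real Integral}

Now let $H$, $x$ and $\ell$ be real, and put $V(h)=H^\delta(x,h)$. On any complex ball of constant radius, $\|\nabla V\|=O(\delta)$. By Cauchy's estimate, the Hessian of $V$ on $\|h\|\le R$ has norm at most $1/2$ with respect to $\|\cdot\|$. It is self-adjoint, so its eigenvalues lie in $[-1/2,1/2]$. This proves log-concavity.

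\paragraph{Coupling with a Gaussian.} Let $\phi:\R\to\R$ be odd, smooth, compactly supported, and equal to the identity on $[-R-1,R+1]$. Apply it to the eigenvalues of each symmetric factor, and to the normalized singular values of each rectangular factor. The derivative of this matrix function is self-adjoint. Its norm with respect to $\|\cdot\|$ is $O(\int|t\hat\phi(t)|\,dt)$, where $\hat\phi$ is the Fourier transform. This follows from Duhamel's formula for $e^{\ii th}$, applied to the symmetric dilation in the rectangular case.

Hence $\tilde V=V\circ\phi$ is smooth and bounded, it equals $V$ on $\|h\|\le R+1$, and $\|\nabla\tilde V\|\le1$ everywhere when $\delta$ is small. Let $\tilde\mu\propto e^{\tilde V}\gamma$, with expectation $\tilde\E$. Start the diffusions
\[
dh_t=(\nabla\tilde V(h_t)-h_t)\,dt+\sqrt2\,dB_t,\qquad dg_t=-g_t\,dt+\sqrt2\,dB_t
\]
from their stationary laws $\tilde\mu$ and $\gamma$, with the same Brownian motion. Then $\|h_t-g_t\|\le e^{-t}\|h_0-g_0\|+1$. A subsequential limit is a coupling of $\tilde\mu$ and $\gamma$ with $\|h-g\|\le1$. By \eqref{eq:norm} and Taylor's formula,
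\begin{equation}\label{eq:couple}
\tilde\mu(\|h\|>R_0+1)\le e^{-n},\qquad \|\varphi\|_{L^q(\tilde\mu)}\le N_q(\varphi)\quad\text{for every polynomial }\varphi .
\end{equation}
The measure in the lemma is $\tilde\mu$ conditioned on $\|h\|\le R$, so part (b) follows.

\paragraph{Bounding the remainder.} Take $\delta\le1/(4C_1)$, so that $N_p(f^\delta),N_p(b^\delta)\le1/3$. Put $\varphi_j=\cT_{b^\delta}^jf^\delta$. Then $N_4(\varphi_j)\le3^{-j-1}$ for $j\le K$. Integration by parts under $\tilde\mu$ gives
\[
\tilde\E\varphi_j=\E\varphi_j+\tilde\E\varphi_{j+1}+\tilde\E\,D(\cJ\varphi_j)[\nabla\tilde V-b^\delta].
\]
The last integrand vanishes on $\|h\|\le R$. By H\"older's inequality, Lemma~\ref{lem:T} and \eqref{eq:couple}, its expectation is $O(e^{-n/2})$. Summing over $j<K$ gives
\[
\tilde\E f^\delta=\sum_{j<K}\E\varphi_j+O(2^{-K}).
\]
The sum is a polynomial in $\delta$. Its coefficients agree with those of \eqref{eq:series} up to order $K$. By \eqref{eq:chain}, the coefficient of $\delta^k$ is at most $(2C_1)^k$ in modulus for every $k$. The sum therefore equals $\ell(\nabla\bar H^\delta(x))+O(2^{-K})$.

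Finally, $\ell(\nabla\log Z(x))=\tilde\E[f^\delta\mid\|h\|\le R]=\tilde\E f^\delta+O(e^{-n/2})$. Thus $\|\nabla(\log Z-\bar H^\delta)\|=O(2^{-K})$ on the real ball of radius $R'$. Integrating along segments, the difference varies by $O(n^22^{-K})=O(n^{-20})$. This proves part (c). \qed

\section{Orthogonal Integral Calculation}\label{sec:haar}

This section proves Lemma~\ref{lem:haar}. Fix a complex $J$ with $\|J\|_\op\le1$, and write
\[
\E_t\varphi=\E_Q\big[\varphi\,e^{td\Tr(J^\top Q)}\big]\big/\cI(tJ),\qquad \tau=\tfrac1d\Tr .
\]
A \emph{loop of length $k$} is a function $\tau(Q^{\pm1}A_1\cdots Q^{\pm1}A_k)$ with fixed complex matrices $A_i$. A \emph{string} is a product of loops in which every fixed matrix has operator norm at most $1$, except that one of them may instead have nuclear norm at most $d$. Every string has modulus at most $1$. Loops of length zero are constants, which we absorb into coefficients.

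\subsection{The Loop Equation}

After a cyclic shift and possibly a transposition, a nonempty string has the form $s=\tau(w)s'$, where the word $w$ has length $k\ge1$ and begins with $Q$. Put $a_{ij}=e_ie_j^\top-e_je_i^\top$. Differentiate $w_{ij}\,s'\,e^{td\Tr(J^\top Q)}$ in the direction $a_{ij}Q$, and sum over $i,j$. The result has Haar mean zero. We evaluate it using
\[
\sum_{i,j}(ua_{ij}v)_{ij}=\Tr u\Tr v-\Tr(uv^\top),\qquad
\sum_{i,j}w_{ij}\Tr(a_{ij}v)=\Tr(wv)-\Tr(wv^\top).
\]
The first letter of $w$ contributes $d(d-1)s$. Hence $\E_ts$ is a signed sum of expectations of strings of four types.
\begin{enumerate}
\item For each letter of $w$ in position $j\ge2$, there is one term with coefficient $d/(d-1)$ in which $\tau(w)$ splits into two loops. Their lengths are $(j-1,k-j+1)$ if the letter is $Q$. They are $(j-2,k-j)$ if it is $Q^\top$, because this letter cancels the first one.
\item There are $k-1$ terms with coefficient $1/(d-1)$ in which $\tau(w)$ becomes another loop of length $k$.
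\item For each other loop of length $k'$, there are $2k'$ terms with coefficient $1/(d(d-1))$ in which it merges with $\tau(w)$ into a loop of length $k+k'$.
\item There are two terms with coefficient $td/(d-1)$ in which $\tau(w)$ becomes a loop of length $k+1$.
\end{enumerate}

As in \cite{Cha}, we choose weights that make splitting contractive. Give a loop of length $k\ge1$ the weight $\sw_k=10^{3k-2}/k^2\ge1$, and put $\sw_0=1$. The weight of a string is the product of the weights of its loops. Since $\sum_{l=1}^{k-1}k^2/(l^2(k-l)^2)\le7$, we have
\[
\sum_{l=1}^{k-1}\sw_l\sw_{k-l}\le0.07\,\sw_k,\qquad \sum_{l=0}^{k-2}\sw_l\sw_{k-2-l}\le0.01\,\sw_k .
\]
Let $t_0=10^{-5}$, and measure a polynomial coefficient by $\|\sum_jc_jt^j\|=\sum_j|c_j|t_0^j$. Suppose that $s$ has total length $m\le\sqrt d$. Relative to the weight of $s$, the four types have total weighted size at most
\[
0.16,\qquad \frac m{d-1},\qquad \frac{200m^3}{d(d-1)},\qquad 0.04 .
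\]
These sum to less than $1/2$.

Start from $\tau(AQ)$ with $\|A\|_*\le d$, which has weight $10$. Apply the loop equation to every nonempty string, for $T=K^3$ rounds. Lengths stay at most $T+1\le\sqrt d$, since $d\ge\log^7n$. We obtain
\begin{equation}\label{eq:loop}
\E_t\tau(AQ)=q(t)+\sum_sc_s(t)\,\E_ts,\qquad \|q\|\le10,\qquad \sum_s\|c_s\|\le10\cdot2^{-T},
\end{equation}
where $q$ and the $c_s$ are polynomials.

\subsection{Proof of Lemma~\ref{lem:haar}}

For complex $|t|\le1/(3d^2)$, the exponent in $\E_t$ has modulus at most $1/3$, so $|\E_ts|\le3$. By Cauchy's estimate, the Taylor coefficients of $\E_t\tau(AQ)$ up to order $2K$ differ from those of $q$ by at most
\begin{equation}\label{eq:coef}
30\cdot2^{-T}(3d^2)^{2K}\le8^{-K}.
\end{equation}

\paragraph{Part (a).} We have $\E_tQ=\frac2d\sum_kt^{2k-1}J\beta_k'(J^\top J)$. Taking the supremum over $A$ in \eqref{eq:loop} and using \eqref{eq:coef} gives $\|J\beta_k'(J^\top J)\|_\op\le dC^k$ for $k\le K$.

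By Takagi's factorization, a complex symmetric $P$ with $\|P\|_\op\le1$ equals $O^\top DO$, with $O$ unitary and $D$ diagonal with entries in the unit disc. By the maximum principle in these entries, it suffices to treat unitary $D$. In that case $P=J^\top J$ for the unitary matrix $J=D^{1/2}O$, and the bound follows.

\paragraph{Part (b).} Let $J$ and $t$ be real, with $|t|\le t_0/2$. Then $\E_t$ is an expectation under a probability measure, so the remainder in \eqref{eq:loop} is at most $10\cdot2^{-T}$. The terms of $q$ of degree at least $2K$ contribute at most $10\cdot4^{-K}$. Together with \eqref{eq:coef}, this shows that
\[
\frac{\partial}{\partial t}\log\cI(tJ)=d^2\,\E_t\tau(J^\top Q)
\]
is within $O(d^24^{-K})$ of its Taylor polynomial of degree $2K-1$. Integrating in $t$ proves (b) with $c=t_0/2$. \qed

\section{Limits of Separate Reductions}\label{sec:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
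Let $(A,B)$ be the output, with law $\mu$ and marginals $\mu_1,\mu_2$. Since $X$ is independent of $Q$, data processing gives
\[
I(A;B)\le I(X;Y\mid Q)=\frac{nd}2\log\frac1{1-\rho^2}.
\]

For a lower bound, put $r=\kappa^2\rho^2$ and $N=n(n+1)/2$. The event $\mathcal E=\{\ip AB\ge rN/2\}$ has probability $1-o(1)$ under $\sW(\kappa\rho I)$, and hence under $\mu$. By Bernstein's inequality, it has probability at most $e^{-cr^2N}$ under $\gamma\otimes\gamma$.

By the Hahn decomposition, there are sets $\mathcal A_j$ such that $\mu_j\le2\gamma$ on $\mathcal A_j$ and $\mu_j\ge2\gamma$ on its complement. Then $\mu_j(\mathcal A_j^c)\le2\,\mathrm{TV}(\mu_j,\gamma)=o(1)$. The event $\mathcal E\cap(\mathcal A_1\times\mathcal A_2)$ thus has probability $1-o(1)$ under $\mu$, and at most $4e^{-cr^2N}$ under $\mu_1\otimes\mu_2$. Data processing for its indicator gives $I(A;B)\ge(1-o(1))cr^2N-O(1)$. Comparing the two bounds yields $d=\Omega(n)$.
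\end{proof}

\end{document}
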